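# Efficient Improper Learning Would Refute Random 3SAT Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

We give a uniform randomized reduction from refuting random 3SAT to distribution-free improper learning. An efficient PAC learner for automata, Boolean formulas or depth-two threshold circuits would refute random 3SAT with $O(n^{1.4}\log^2 n)$ clauses in polynomial time, with bounded error. So would an efficient agnostic learner for halfspaces or parities. A learner for intersections of halfspaces would do it with $n^{3/2-\epsilon}$ clauses for some $\epsilon>0$, and a learner for DNF with $O(n^{3/2}\sqrt{\log\log n/\log n})$ clauses. Known polynomial-time algorithms need $\Omega(n^{3/2})$ clauses. The same construction reduces refutation with $O(n^{1.4}\log^2 n)$ clauses to a problem in statistical zero knowledge.

## 1 Introduction

The word *refutation* names two tasks. In learning theory it means telling labels that correlate with a concept from labels that are coin tosses. Vadhan [2], Kothari and Livni [3] and Nimavat [1] showed that versions of this task are equivalent to efficient improper learning. In average-case complexity it means declaring a random formula unsatisfiable by a procedure that no satisfiable formula can fool [4].

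Nimavat compares the two tasks and recalls that random 3SAT can be refuted from about $n^{3/2}$ clauses [5]. Up to a constant factor, this *spectral threshold* is still the best bound we know of in polynomial time. With $n^{3/2}/\sqrt{\ell}$ clauses, spectral and sum-of-squares algorithms take time exponential in $\ell$, up to logarithmic factors [6, 7]. Sum-of-squares cannot do better [8].

Would an efficient learner help to refute random 3SAT? There is a counting obstacle. The standard reductions spend at least one clause on each example. A hard formula has at most about $n^{3/2}$ clauses, while a learner may ask for $n^{100}$ examples. Daniely, Linial and Shalev-Shwartz [9] accordingly obtained only fixed polynomial sample bounds from 3SAT. The superpolynomial bounds of Daniely and Shalev-Shwartz [10] and Daniely [11] assume that $K$-SAT or $K$-XOR remains hard with $n^{f(K)}$ constraints, where $f(K)\to\infty$.

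We remove this obstacle by turning one formula into an unlimited supply of examples. The consequences are as follows (Theorems 3.1 and 4.1).

| Efficient distribution-free learner | Clauses needed for efficient refutation |
|---|---|
| PAC: automata, formulas, or depth-two threshold circuits | $O(n^{1.4}\log^2 n)$ |
| Agnostic: halfspaces or parities | $O(n^{1.4}\log^2 n)$ |
| PAC: intersections of halfspaces | $n^{3/2-\epsilon}$ for some $\epsilon>0$ |
| PAC: DNF; or agnostic: conjunctions | $O(n^{3/2}\sqrt{\log\log n/\log n})$ |

These learning problems were already known to be hard under cryptographic assumptions [12, 13, 14]. What is new is the source of the hardness. We know of no earlier uniform reduction that derives superpolynomial hardness of improper learning from the hardness of refuting a random constraint satisfaction problem of fixed arity.

Each example is produced by a random walk that multiplies clauses together as parity equations. Variables cancel along the way, so the product stays short while the set of clauses behind it keeps gaining entropy. On a random formula, that entropy makes the label statistically uniform. On a satisfiable formula that passes our tests, the label is usually a parity of the satisfying assignment.

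Several ingredients are borrowed. Reading clauses as noisy parities is due to Feige [4]. The form we use, and the exponent $1.4$, come from the nondeterministic refutations of Feige, Kim and Ofek [15]. Applebaum, Barak and Wigderson [16] built encryption from a *planted* assumption at the same density. Our walk moves on a variant of the Kikuchi graph [17, 18]. Making new noisy equations from old ones by hashing is an idea of Lyubashevsky [19], who used it for dense equations.

## 2 Preliminaries

*Efficient* means randomized polynomial time. We write $\log$ for the base-two logarithm and $\mathcal U$ for the uniform distribution on $\{\pm1\}$. Assignments are vectors $a\in\{\pm1\}^n$, with $+1$ meaning true. Throughout, $n$ is sufficiently large.

**Definition 1** *A* random formula *with $m$ clauses is a list of $m$ independent clauses. Each is a uniformly random ordered triple of distinct variables from $[n]$, with three independent uniform signs.*

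**Definition 2** *An algorithm* refutes random 3SAT with $m$ clauses *if it outputs* UNSAT

- *with probability at most $1/3$ on every satisfiable formula with $m$ clauses; and*
- *with probability at least $2/3$ on a $1-o(1)$ fraction of random formulas with $m$ clauses.*

Extra clauses can be discarded, so refutation only gets easier as $m$ grows.

**Definition 3** *For a distribution $\mathcal D'$ of labelled examples and a $\pm1$-valued hypothesis $h$, let $\mathsf{err}_{\mathcal D'}(h)=\Pr[h(x)\ne y]$ and $\mathsf{cor}_{\mathcal D'}(h)=1-2\,\mathsf{err}_{\mathcal D'}(h)$. Let $\mathsf{err}^*_{\mathcal D'}$ be the least error of a concept in the class under discussion.*

**Definition 4** *A class is* agnostically learnable *if some algorithm, given examples from any $\mathcal D'$ on $\{0,1\}^p\times\{\pm1\}$, outputs with probability at least $3/4$ a hypothesis of error at most $\mathsf{err}^*_{\mathcal D'}+\epsilon$. The algorithm and its hypothesis must run in time $\mathrm{poly}(p,1/\epsilon)$. The hypothesis need not belong to the class.*

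Definition 2 is the notion used in [10], up to constants. It differs from the refutation of [1, 3] in two ways. Its input is one short formula, and no further examples can be requested. Its first guarantee also covers *every* satisfiable formula, so no distribution on satisfiable instances may be assumed. Our reduction has to bridge both differences.

## 3 Main Result

We begin with the agnostic setting.

**Theorem 3.1**

*(a) If halfspaces or parities are agnostically learnable, then an efficient algorithm refutes random 3SAT with $O(n^{1.4}\log^2 n)$ clauses.*

*(b) If conjunctions are agnostically learnable, then an efficient algorithm refutes random 3SAT with $O(n^{3/2}\sqrt{\log\log n/\log n})$ clauses.*

*(c) Suppose that for some constant $\eta>0$, an efficient algorithm finds, with probability at least $3/4$, an efficiently computable hypothesis of error at most $1/2-1/\mathrm{poly}(p)$ whenever some halfspace on $\{0,1\}^p$ has error at most $\eta$. Then random 3SAT with $O(n^{1.4}\log^2 n)$ clauses can be refuted in time $2^{O(n^{0.1})}$.*

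For comparison with (c), the spectral algorithms take time $2^{\tilde O(n^{0.2})}$ at this density.

Let $N$ be the largest power of two not exceeding $n/2$, and let $V=\{1,\dots,N\}$. Call an efficiently computable integer $\ell=\ell(n)$ *admissible* if
$$\log^{2/3}n\le \ell\le \ell_{\max}:=\lfloor n^{1/5}/\log^3 n\rfloor .$$
For such an $\ell$, set
$$\Delta=\left\lceil 7\sqrt{\frac{n\ln \ell}{\ell}}\,\right\rceil,\qquad m_\ell=40n\Delta,\qquad \nu=\Big(\frac{\ell^5}{n}\Big)^{1/4}\log^{7/2}n .$$
We always have $\nu\le\log^{-1/4}n=o(1)$. At $\ell=\ell_{\max}$ we have $m_\ell=O(n^{1.4}\log^2n)$. For $x\in V^{2\ell}$, write $\chi_a(x)=\prod_{i=1}^{2\ell}a_{x_i}$.

The theorem rests on two lemmas, proved in Sections 3.1 and 3.2.

**Lemma 3.2** *For every admissible $\ell$ there is an efficient algorithm that, given a formula $\varphi$ with $m_\ell$ clauses, either gives up or outputs a circuit sampling a distribution $\mathcal D'$ on $V^{2\ell}\times\{\pm1\}$. Let $\mathcal D$ be the marginal of $\mathcal D'$ on $V^{2\ell}$.*

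- *If $a$ satisfies $\varphi$, then with probability $1-o(1)$ the algorithm gives up or $\mathsf{err}_{\mathcal D'}(\chi_a)\le\nu$.*
- *If $\varphi$ is random, then with probability $1-o(1)$ the algorithm does not give up and $\mathcal D'$ is within total variation distance $n^{-\ell/3}$ of $\mathcal D\times\mathcal U$.*

Up to this negligible distance, the two outcomes are the STRUCTURE and NOISE cases of [1, 3].

**Lemma 3.3** *Let $\ell$ be admissible and let $\gamma\ge n^{-o(\ell)}$. Suppose an algorithm receives the sampler from Lemma 3.2 and, whenever some $\chi_a$ has error at most $\nu$, outputs with probability at least $0.7$ a hypothesis $h$ with $\mathsf{cor}_{\mathcal D'}(h)\ge\gamma$. If the algorithm and $h$ run in time $t$, then random 3SAT with $m_\ell$ clauses can be refuted in time $t\cdot\mathrm{poly}(n/\gamma)$.*

The number of examples is limited only by the running time, and the learner may even read the circuit that generates them.

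**Proof of Theorem 3.1.** (a) Take $\ell=\ell_{\max}$. Encode $x$ by the vector $z\in\{0,1\}^V$ marking the variables that occur in it an odd number of times. Then $\chi_a(x)=(-1)^k$, where $k=\sum_{u:\,a_u=-1}z_u\le2\ell$. Thus $\chi_a$ is a parity of $z$. For even $J$ and any integer $0\le k\le J$,
$$(-1)^k=\sum_{j=0}^{J}(-1)^j\operatorname{sign}\big(k-j+\tfrac12\big).\tag{1}$$
So $\chi_a$ is also a sum of $2\ell+1$ halfspaces.

If $\chi_a$ has error at most $\nu$ and is a sum of $Q$ concepts, one of them has correlation at least $(1-2\nu)/Q$. A learner run with $\epsilon=1/(8Q)$ then finds correlation at least $1/(2Q)$. Apply Lemma 3.3.

(b) Take $\ell=\lceil\log n\rceil$. As in [10], use the *one-hot encoding*, with one bit $\mathbf 1[x_i=u]$ for each pair $(i,u)$. For $\pi\in\{\pm1\}^{2\ell}$, the condition that $a_{x_i}=\pi_i$ for all $i$ is a conjunction: it says that every bit $(i,u)$ with $a_u\ne\pi_i$ is zero. Let $c_\pi$ be its $\pm1$-valued indicator. Then
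$$\chi_a=\sum_{\pi:\ \prod_i\pi_i=1}c_\pi+(2^{2\ell-1}-1)\cdot1 .$$
The constant $1$ is the empty conjunction. So $\chi_a$ is a sum of fewer than $4^\ell=O(n^2)$ conjunctions, and we finish as in (a).

(c) We use a polynomial lift, as Daniely does [11]. Take $\ell$ and $z$ as in (a), and note that the weight $|z|$ is even. Choose a uniform $\sigma\in\{\pm1\}^V$ and multiply each label by $\chi_\sigma(x)(-1)^{|z|/2}$. A label equal to $\chi_a(x)$ becomes $(-1)^{\lambda/2}$, where $\lambda=\sum_u a_u\sigma_uz_u$.

Let $d=\lceil\sqrt{\ell\log n}\,\rceil$. For fixed $x$, Hoeffding's inequality gives $\Pr_\sigma[|\lambda|>d]\le2e^{-d^2/(4\ell)}=o(1)$. Some polynomial in $\lambda$ of degree at most $d$ equals $(-1)^{\lambda/2}$ on the even integers in $[-d,d]$. Its sign is a halfspace over the at most $n^d$ monomials of degree at most $d$ in $z$. By Markov's inequality, this halfspace has error $o(1)$ with probability $1-o(1)$ over $\sigma$.

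Run the learner on these monomials, and multiply its hypothesis by $\chi_\sigma(x)(-1)^{|z|/2}$. This gives correlation $\gamma=n^{-O(d)}$ with the original labels. Since $d=o(\ell)$, Lemma 3.3 applies. The running time is $n^{O(d)}=2^{O(n^{0.1})}$. □

Lemma 3.2 also has a consequence outside learning. *Statistical Difference* is the problem of deciding whether two circuits sample distributions at distance more than $2/3$ or less than $1/3$. It is complete for statistical zero knowledge [20].

**Corollary 3.4** *Random 3SAT with $O(n^{1.4}\log^2n)$ clauses can be refuted efficiently with one query to Statistical Difference.*

**Proof:** Apply Lemma 3.2 with $\ell=\ell_{\max}$, and compare the laws of $(x,y)$ and $(x,-y)$. Their distance is at least $1-2\nu$ in the first case of the lemma and at most $2n^{-\ell/3}$ in the second. Output UNSAT if a sampler is produced and the laws are reported to be close. □

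### 3.1 From Formulas to Examples — Proof of Lemma 3.2

Write $m=m_\ell$, $T=2\ell\lceil\log n\rceil$ and $K=2\lceil\log n\rceil$. Admissibility gives
$$\Delta\ge n^{0.4},\qquad K^2T^2=o(\Delta),\qquad K^2T^2\Delta=o(n).\tag{2}$$

**Clauses as equations.** Let $\beta_C$ be the product of the three signs of a clause $C$ on variables $u,w,v$. Call $C$ *bad* for $a$ if $a_ua_wa_v\ne\beta_C$. Let $\xi_1,\xi_2,\xi_3\in\{\pm1\}$ be the values of its literals, and put
$$q_C(a)=\tfrac12(\xi_1+\xi_2+\xi_3-\xi_1\xi_2-\xi_1\xi_3-\xi_2\xi_3).$$
This equals $1$ when exactly two literals are true, and $0$ when one or three are true. So $q_C(a)$ is the indicator of badness whenever $a$ satisfies $C$.

Write $\sum_Cq_C(a)=\langle b,a\rangle+a^{\top}Aa$, with $A$ symmetric and zero on the diagonal. Let $B=\lceil\sqrt{nm\log n}\,\rceil$. The algorithm gives up unless $\|b\|_1\le B$ and the spectral norm satisfies $\|A\|\le B/n$.

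**Claim 3.5** *A random formula passes this test with probability $1-o(1)$. If a formula passes and $a$ satisfies it, then at most $2B$ clauses are bad for $a$.*

**Proof:** The number of bad clauses is $\langle b,a\rangle+a^\top Aa\le\|b\|_1+n\|A\|$, which proves the second statement.

For a random formula, $\mathbf E\|b\|_2^2=3m/4$. Hence $\mathbf E\|b\|_1\le\sqrt{nm}=o(B)$, and Markov's inequality applies. The matrix $A$ is a sum of independent symmetric matrices $A_C$ of mean zero and norm at most $1$, with $\mathbf E A_C^2=\frac{3}{8n}I$. For such a sum, the matrix Bernstein inequality [21] states that
$$\Pr[\|A\|\ge\tau]\le2n\exp\Big(-\frac{\tau^2}{2\kappa+2\tau/3}\Big),\qquad \kappa=\Big\|\sum_C\mathbf EA_C^2\Big\|=\frac{3m}{8n}.$$
At $\tau=B/n$ we have $\tau=o(\kappa)$, so the bound is at most $2n\exp(-(4/3-o(1))\log n)=o(1)$. □

**The table.** Let $W=\{N+1,\dots,2N\}$. For each $u\in V$, take the first $\Delta$ clauses whose variables are $(u,w,v)$, in this order, with $w\in W$ and $v\in V$. The algorithm gives up if there are too few. These clauses form *row $u$* of a table. The clause in *cell* $(u,j)$ has *pivot* $w(u,j)\in W$ and *exit* $v(u,j)\in V$.

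A random clause is eligible for row $u$ with probability at least $1/(17n)$, so each row has at least $2\Delta$ eligible clauses in expectation. By Chernoff's bound, the table is filled with probability at least $1-ne^{-\Delta/4}$. Given which clauses fill which cells, all pivots, exits and signs $\beta_C$ are independent. They are uniform on $W$, on $V\setminus\{u\}$ and on $\{\pm1\}$, respectively. We call this a *random table*.

**The walk.** A *run* maintains a tuple $(u_1,\dots,u_\ell)$ of variables, called *tokens*. The starting tokens are independent and uniform on $V$. The run then performs the following step $T$ times.

1. Call $j\in[\Delta]$ an *option* if $w(u_1,j)=w(u_i,j')$ for some $i\ge2$ and $j'\in[\Delta]$. Abort if there are fewer than two options.
2. Choose between the two smallest options with a fair coin. For the chosen $j$, take the lexicographically first matching pair $(i,j')$.
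3. *Use* the cells $(u_1,j)$ and $(u_i,j')$: replace the tokens $u_1$ and $u_i$ by the respective exits.

The run also aborts as soon as a starting token or a new token equals an earlier token. In particular, a run uses at most one cell from each row.

A completed run outputs $(x,y)$. Here $x\in V^{2\ell}$ lists the starting and final tokens, and $y$ is the product of $\beta_C$ over the clauses used. In each step the shared pivot cancels, and along each position of the tuple the intermediate tokens cancel. Therefore
$$y=\chi_a(x)\quad\text{whenever the run uses no clause that is bad for }a.\tag{3}$$

For a fixed table, let $s$ be the probability that a run is completed. Let $p_C$ be the probability that a run uses $C$, whether or not it later aborts. Neither quantity depends on the signs.

**Claim 3.6** *A random table has $s\ge3/4$ with probability $1-o(1)$.*

**Proof:** By Markov's inequality, it suffices to show that one run on a random table aborts with probability $o(1)$. Reveal each exit only when its cell is used. There are at most $3T$ tokens. Given the past, each takes any fixed value with probability at most $1/(N-1)$. So a repeat has probability $O(T^2/n)=o(1)$.

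At each step, first reveal any unseen pivots in rows $u_2,\dots,u_\ell$, and then reveal the pivots in row $u_1$. This last row is always unseen, because $u_1$ is replaced at every step.

Call a row *crowded* if more than half of its pivots repeat a pivot revealed earlier, in that row or another. Each pivot is a repeat with conditional probability at most $3T\Delta/N\le1/16$. A row is thus crowded with probability at most $2^\Delta16^{-\Delta/2}=2^{-\Delta}$. So with probability $1-o(1)$ no revealed row is crowded.

If rows $u_2,\dots,u_\ell$ are not crowded, they contain at least $(\ell-1)\Delta/2\ge\ell\Delta/4$ distinct pivots. The number of options is then binomial, with mean
$$\mu\ge\frac{\ell\Delta^2}{4N}\ge24\ln\ell .$$
It is less than two with probability at most $e^{-\mu/8}\le\ell^{-3}$. Summing over the steps gives $T\ell^{-3}=O(\log n/\ell^2)=o(1)$. □

We do not know which clauses are bad, so the walk must use every clause rarely. The next claim is the main estimate, and we prove it at the end of this section.

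**Claim 3.7** *Let $\rho=cT^2\Delta/n^2$ for a sufficiently large absolute constant $c$. With probability $1-o(1)$, a random table has $p_C\le\rho$ for all $C$.*

**The sampler.** The algorithm estimates $s$ and all the $p_C$ from $n^5$ runs. Since $\rho\ge n^{-2}$, Hoeffding's inequality shows that all estimates are accurate to within $\rho$ with probability $1-o(1)$, for every table. The algorithm gives up unless the estimate of $s$ is at least $2/3$ and every estimate of a $p_C$ is at most $2\rho$.

Otherwise it outputs the following sampler. Perform up to $n$ runs and return the output of the first completed one. If all of them abort, return a fixed $x$ with a uniform label. This defines $\mathcal D'$.

Suppose $a$ satisfies $\varphi$, the estimates are accurate, and the algorithm does not give up. Then $s\ge1/2$ and all $p_C\le3\rho$. By (3) and Claim 3.5,
$$\mathsf{err}_{\mathcal D'}(\chi_a)\le\frac{2B\cdot3\rho}{s}+2^{-n}=O\Big(\frac{\Delta^{3/2}T^2\sqrt{\log n}}{n}\Big)=O\Big(\Big(\frac{\ell^5}{n}\Big)^{1/4}\log^{13/4}n\Big).$$
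This is at most $\nu$, which proves the first guarantee.

A random formula passes all the tests with probability $1-o(1)$, by Claims 3.5–3.7. The second guarantee therefore follows from the next claim, a form of the leftover hash lemma.

**Claim 3.8** *Fix pivots and exits for which $s\ge1/2$. With probability at least $1-n^{-\ell/6}$ over uniform signs, $\mathcal D'$ is within distance $n^{-\ell/3}$ of $\mathcal D\times\mathcal U$.*

**Proof:** A completed run is specified by its starting tokens and its $T$ coins, so it has probability $\theta=N^{-\ell}2^{-T}$. Let $g(x)$ be $\theta$ times the sum of the labels of the completed runs that output $x$. The sampler returns each completed run with the same probability, which is at most $\theta/s$. Its fallback label is unbiased. So the distance in question is at most $\frac1{2s}\sum_x|g(x)|\le\sum_x|g(x)|$.

Two different completed runs with the same start use different sets of clauses. Indeed, at the first coin where they differ they use different cells of the same row, and neither uses that row again. Their labels are therefore products of different sets of independent signs, and are uncorrelated.

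There are at most $1/\theta$ completed runs, so $\sum_x\mathbf E\,g(x)^2\le\theta$. By Cauchy–Schwarz,
$$\mathbf E\sum_x|g(x)|\le\sqrt{N^{2\ell}\theta}=\sqrt{N^\ell2^{-T}}\le n^{-\ell/2}.$$
Markov's inequality finishes the proof. □

**Proof of Claim 3.7.** Fix a cell $C=(u^*,j^*)$. The moment $\mathbf E[p_C^K]$ is the probability that $K$ independent runs on the same random table all use $C$.

Reveal the pivots of row $u^*$ at the outset, and let $w^*=w(u^*,j^*)$. During the runs, reveal the pivots of a row when its variable first appears as a token. Reveal the exit of a cell when that cell is first used.

Condition on everything revealed in the first $i<K$ runs. Call a cell *old* if one of these runs used it. Let $Z$ consist of $u^*$ and all tokens of these runs, so that every old cell lies in a row indexed by $Z$. Let $P$ be the set of pivots of old cells whose exit is $u^*$. Then $|Z|=O(KT)$. Also $|P|=O(K)$, since a run stops when a token repeats.

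In run $i+1$, call a token *drawn* if it is a starting token or the exit of a cell that is not old. Call a row *new* if it belongs to a token outside $Z$. There are $O(T)$ drawn tokens and $O(T)$ new rows. Given the past, a drawn token takes any fixed value with probability $O(1/n)$, and a new row contains any fixed pivot with probability $O(\Delta/n)$.

We show that if run $i+1$ uses $C$, then one of three events occurs.

- $E_1$: two drawn tokens lie in $Z$.
- $E_2$: a drawn token equals $u^*$, and a new row contains the pivot $w^*$.
- $E_3$: a drawn token lies in $Z$, one new row contains a pivot from $P$, and another new row contains $w^*$.

Suppose that $C$ is used and $E_1$ fails. A token that is not drawn is the exit of an old cell, so it replaces a token of $Z$ in the same position. Tracing backwards, every token in $Z$ descends from a drawn token in $Z$. There is exactly one such drawn token, so all tokens in $Z$ occupy one position of the tuple. Whenever one of them is replaced, the other token in that step therefore has a new row.

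In particular, the step that uses $C$ involves a new row containing $w^*$. If $u^*$ was drawn, this gives $E_2$. Otherwise $u^*$ was produced by an old cell with pivot in $P$. That earlier step involved a new row containing this pivot. The two new rows are different because no row is used twice, so $E_3$ holds.

Now take a union bound over the drawn tokens and new rows involved, and multiply their conditional probabilities:
$$\Pr[E_1]=O\Big(\frac{K^2T^4}{n^2}\Big),\qquad \Pr[E_2]=O\Big(\frac Tn\cdot\frac{T\Delta}n\Big),\qquad \Pr[E_3]=O\Big(\frac{KT^2}n\cdot\frac{KT\Delta}n\cdot\frac{T\Delta}n\Big).$$
By (2), each of these is $O(T^2\Delta/n^2)$. So their sum is at most $\rho/2$ when $c$ is large enough.

This holds for every history of the first $i$ runs. Hence $\mathbf E[p_C^K]\le(\rho/2)^K$, and $\Pr[p_C>\rho]\le2^{-K}\le n^{-2}$. A union bound over the $N\Delta=O(n^{3/2})$ cells proves the claim. □

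### 3.2 From Prediction to Refutation — Proof of Lemma 3.3

Run the algorithm of Lemma 3.2. If it gives up, do not output UNSAT. Otherwise pass the sampler to the given algorithm and obtain $h$. Stop the algorithm, and each evaluation of $h$, after time $t$, using a default value if necessary. Estimate $\mathsf{cor}_{\mathcal D'}(h)$ on $\lceil n/\gamma^2\rceil$ fresh examples, and output UNSAT exactly when the estimate is below $\gamma/2$. The estimate is accurate to within $\gamma/4$ with probability $1-o(1)$.

If the formula is satisfiable, an UNSAT answer requires a failure of Lemma 3.2, of the given algorithm, or of the estimate. This has probability at most $0.3+o(1)<1/3$.

If the formula is random, then with probability $1-o(1)$ a sampler is produced on which *every* hypothesis has correlation at most $2n^{-\ell/3}=o(\gamma)$. So the output is UNSAT with probability $1-o(1)$ over the formula and the coins. Markov's inequality gives the second condition of Definition 2. □

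## 4 Learning in the Realizable Case

A PAC learner need not tolerate the error $\nu$ in Lemma 3.2. Since examples are now plentiful, we can suppress this error by repetition. The result resembles a public-key encryption scheme, with the formula as public key and a satisfying assignment as secret key. As in Kearns and Valiant [12], the concept to be learned is the decryption function. We express it as an intersection of halfspaces by adapting the quadratic lift of Klivans and Sherstov [13], and as a DNF by the encoding of [10].

**Definition 5** *A class is* PAC-learnable *if some algorithm, given examples from any distribution labelled by a concept of the class, outputs with probability at least $3/4$ a hypothesis of error at most $1/4$. The algorithm and its hypothesis must run in time polynomial in the dimension and in a given bound on the size of the concept.*

**Theorem 4.1** *An efficient algorithm refutes random 3SAT with*

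*(a) $O(n^{1.4}\log^2n)$ clauses, if deterministic finite automata, Boolean formulas, or depth-two threshold circuits are PAC-learnable;*

*(b) $n^{3/2-\epsilon}$ clauses for some constant $\epsilon>0$, if intersections of halfspaces on the Boolean cube are PAC-learnable;*

*(c) $O(n^{3/2}\sqrt{\log\log n/\log n})$ clauses, if DNF formulas are PAC-learnable.*

**Proof:** Apply Lemma 3.2, and do not output UNSAT if it gives up. Let $R=2r-1$; we choose $r$ and $\ell$ below. To make one example, draw a uniform label $y\in\{\pm1\}$ and independent samples $(x^1,y^1),\dots,(x^R,y^R)$ from $\mathcal D'$. Put $e^i=y\,y^i$. The example is $(x^i,e^i)_{i\le R}$, with label $y$. Let $f_a$ be the majority of the $R$ *votes* $e^i\chi_a(x^i)$.

In the satisfiable case of Lemma 3.2, the votes differ from $y$ independently, each with probability at most $\nu$. So $f_a$ has error at most $\binom Rr\nu^r\le(4\nu)^r$. Suppose that, under an efficient encoding, $f_a$ lies in the class and the learner uses $M=\mathrm{poly}(n)$ examples, where
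$$M\,(4\nu)^r=o(1).\tag{4}$$
Then the learner's sample is within distance $o(1)$ of a sample labelled by $f_a$. With probability at least $3/4-o(1)$, its hypothesis has correlation at least $1/2-o(1)$ with $y$.

In the random case, the new distribution is within distance $Rn^{-\ell/3}=o(1)$ of one in which $y$ is uniform and independent of the example. Every hypothesis then has correlation $o(1)$. The test of Section 3.2, with $\gamma=1/3$, therefore refutes random 3SAT with $m_\ell$ clauses. It remains to represent $f_a$ and to arrange (4).

For (a) and (b), encode each $x^i$ by its vector $z^i$, as in Theorem 3.1(a), and each $e^i$ by one bit. Vote $i$ is then $(-1)^{k_i}$, where $k_i\in\{0,\dots,2\ell+1\}$ is the sum of a subset of the bits in block $i$.

(a) Take $\ell=\ell_{\max}$ and $r=\lceil\log n\rceil$. An automaton with $O(R^2n)$ states computes $f_a$ by keeping its position, the current parity and the number of negative votes. Each vote has a Boolean formula of size $O(n^2)$, and any function of $R=O(\log n)$ bits has a formula of polynomial size, so $f_a$ has one too. By (1), the sum of the votes is a sum of $O(R\ell)$ halfspaces, and its sign is a depth-two threshold circuit. In each case $M=\mathrm{poly}(n)$. Since $\nu=o(1)$, we have $(4\nu)^r=n^{-\omega(1)}$, and (4) holds.

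(b) Let $r\ge20$ be a constant and take $\ell=\lfloor n^{1/r}\rfloor$, so that $4\nu\le n^{-1/6}$. We have $f_a=1$ exactly when no $r$ of the $k_i$ are odd. Equivalently,
$$\sum_{i\in I}(k_i-j_i)^2\ge1$$
for every $I\subseteq[R]$ of size $r$ and every choice of odd $j_i\in[1,2\ell+1]$. There are at most $2^R(\ell+1)^r=O(n)$ such conditions. Each is a halfspace over the $O(n^2)$ products of at most two input bits, with integer weights of $O(\log n)$ bits.

These exponents do not depend on $r$. Hence, for large $n$, we have $M\le n^d$ with an integer $d$ that depends only on the learner. Choosing $r=\max(20,7d)$ gives (4). The number of clauses is $m_\ell=O(n^{3/2-1/(2r)}\sqrt{\log n})$.

(c) Let $r$ be a constant and take $\ell=\lfloor\log n/(3R)\rfloor$, so that again $4\nu\le n^{-1/6}$. Use the one-hot encoding for each $x^i$. The value of $f_a$ is determined by $R(2\ell+1)\le\log n$ signs, namely the $e^i$ and the values of $a$ on the tokens. As in Theorem 3.1(b), each setting of these signs is described by a conjunction.

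So $f_a$ is a DNF with at most $n$ terms on at most $n^2$ variables. Again $M\le n^d$ with $d$ independent of $r$, and $r=7d$ gives (4). The number of clauses is $m_\ell=O(n^{3/2}\sqrt{\log\log n/\log n})$. □

## 5 Conclusion

Below the spectral threshold, and down to $O(n^{1.4}\log^2 n)$ clauses, refuting random 3SAT reduces to the STRUCTURE versus NOISE problem of [1, 3]. Superpolynomial hardness of improper learning thus follows, by uniform reductions, from the hardness of one refutation problem of arity three.

The hypotheses we need are stronger than Feige's [4], which concerns $O(n)$ clauses. For DNF and conjunctions, our hypothesis lies within a logarithmic factor of the spectral threshold.

The exponent $1.4$ is a natural limit for the method. Statistical Difference lies in $\mathsf{AM}\cap\mathsf{coAM}$ [20]. A version of Corollary 3.4 with $n^{1.4-\epsilon}$ clauses would therefore give Arthur–Merlin refutations at a density where, to our knowledge, none are known [15, 18].

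Finally, our marginal $\mathcal D$ is efficiently samplable but depends on the formula. We leave open whether learners for these classes under a single fixed distribution, as in [1], already suffice.
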